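# Correct Loss, Silent Answers: How Much Prediction Error Model-Sampled Comparisons Can Hide

Claude

*Autonomous unpublished manuscript*

## Abstract

Under comparison feedback, a world model samples $K$ candidate outcomes and learns which one lies nearest to the realized outcome. The likelihood of this answer is a correctly specified loss, so the true law minimizes it. But how wrong can a model be when this loss is almost minimal? We answer the question in the worst case over geometries on $n$ outcomes, for models that give every outcome at least half of its true probability. With $K\le\log_2 n$, a constant prediction error can be invisible. Beyond this threshold, a prediction error of $\varepsilon$ nats can leave an excess feedback loss as small as $2^{-(1+o(1))\Lambda}$, and no smaller, where

$$\Lambda=\tfrac12\Big(\log_2^+\frac{n}{\varepsilon K}\Big)^2-\tfrac12\Big(\log_2^+\frac1{\varepsilon K}\Big)^2 .$$

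This holds whenever $K/\log n\to\infty$, $K\le n^{1-\Omega(1)}$ and $n^{-O(1)}\le\varepsilon\le 1/16$. The same exponent governs how badly the loss can mis-rank two predictors, and how many answers any method needs to choose between two checkpoints. In particular, even $n^{0.99}$ sampled candidates per query can require superpolynomially many answers. A Euclidean box in logarithmic dimension attains the bound. The main work is to prove that no geometry has a larger leading exponent.

## 1 Introduction

A world model can be corrected without being shown what happened. It proposes several futures, and an oracle names the one closest to the actual future (Bhamidipaty et al., 2026). Anonymous (2027) shows that fitting such answers with the Bradley–Terry loss produces a biased law. That paper removes the bias with the *channel likelihood*, the probability that the model assigns to the oracle's answer. It also gives a three-outcome example, with fixed candidates, in which the channel likelihood ranks two imperfect predictors in the wrong order.

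The example does not tell us how large the discrepancy can be. If the excess feedback loss were always within a moderate factor of the prediction error, a moderate amount of extra feedback would make up for it. There is a reason to hope so in practice, where the candidates come from the model itself. A good model proposes the outcomes that tend to occur, and so appears to ask the right questions.

> **Research Question.** When a model samples its own candidates, how much prediction error can a nearly optimal channel likelihood hide?

We show that the hidden factor is quasipolynomial in the number of outcomes, and we determine the leading term of its exponent. The obstruction is that errors of opposite sign can cancel among the outcomes that produce the same answer. Preventing this may take one candidate at each of logarithmically many distance scales. Independent samples rarely reach the smallest scales, and the probabilities of reaching them multiply.

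We make two contributions.

- We determine the worst-case relation between excess channel risk and prediction error, jointly in the number of outcomes, the number of candidates and the size of the error. The positive half is a reverse data-processing inequality that holds in every geometry and for every proposal law.
- We derive matching exponents for mis-ranking and for the sample complexity of checkpoint selection. The sample lower bound applies to every learning rule, so changing the loss cannot remove it.

## 2 Related Work

**Comparison feedback.** The oracle and the channel likelihood studied here are those of Anonymous (2027), whose Proposition 4.3 is the reversal described above. Shi et al. (2026) use a two-candidate version of this likelihood as a control for Bradley–Terry training. Bhamidipaty et al. (2026) observe empirically that preference labels can be far less efficient than observed transitions. We know of no earlier bound on the information in model-sampled nearest-candidate answers that holds across geometries.

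**Coarse labels.** Each answer is a partial label in the sense of Cour et al. (2011). Fotakis et al. (2021) learn from such labels under the assumption that the random partition preserves a given fraction of total variation. Theorem 4.2 proves a guarantee of this kind for sampled banks, with no assumption on the geometry. We express the result through a calibration function, the standard way to compare a surrogate risk with a target risk (Bartlett et al., 2006; Steinwart, 2007).

**Rankings and sparse recovery.** Every outcome ranks the candidates, so the answers form a discrete choice model (Chierichetti et al., 2018). Logarithmic identification thresholds are known for mixtures of rankings (Mao & Wu, 2022), and parity is a standard obstruction. We do not claim the threshold $\log_2 n$ as a new phenomenon.

Two ideas in our proofs come from population recovery. One is to recurse on the smaller part of a sparse support (Wigderson & Yehudayoff, 2012). The other is to discard distant points after damping them (Lovett & Zhang, 2015; De et al., 2016). Goaoc et al. (2015) give related short inclusion–exclusion formulas. Used directly, the first idea gives a bound that does not improve with $K$ (Section B.2). The sharp exponent needs a comparison between banks of different fixed sizes, applied across many scales.

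## 3 Problem Setup

We write $\log$ for $\log_2$ and $x^+=\max(x,0)$. Divergences are in nats. The constant $c$ and all constants in $O(\cdot)$ are absolute.

**Outcomes and geometry.** Fix one context and a set $\mathcal Y$ of $n\ge4$ outcomes. A *geometry* is a function $d$ such that, for each $y$, the numbers $d(b,y)$, $b\in\mathcal Y$, are distinct and the smallest is $d(y,y)$. This covers every distance without ties, and every distance whose ties are broken by a fixed order. We do not need symmetry or the triangle inequality. The true law $p$ and all models have full support.

**Banks and cells.** A bank $C\sim q^K$ consists of $K$ independent draws from a *proposal* $q$. The oracle sees an independent outcome $Y\sim p$ and returns the nearest candidate. The *cell* $S_a(C)$ is the set of outcomes for which $a$ is returned. The cells of the distinct candidates partition $\mathcal Y$, and a model $r$ predicts the answer $a$ with probability $Q_r(a)=r(S_a(C))$. For a signed measure $\mu$, the part visible through $C$ is

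$$\|\mu\|_C:=\sum_{a\in C}|\mu(S_a(C))|\ \le\ \|\mu\|_1,$$

where the sum counts each distinct candidate once.

For example, take the four corners of a rectangle that is not a square. Any two distinct candidates split the corners into two opposite sides. A law with mass $3/8$ on each end of one diagonal and $1/8$ on each end of the other then gives the same answers as the uniform law.

**Excess risks.** The prediction error and the excess channel risk are

$$\Delta_{\rm pred}(r):=D_{\rm KL}(p\,\|\,r),\qquad \Delta_{\rm ch}(r;q):=\mathbb E_{C\sim q^K}\,D_{\rm KL}(Q_p\,\|\,Q_r).$$

Data processing gives $\Delta_{\rm ch}\le\Delta_{\rm pred}$. We study the opposite direction.

**Definition 3.1 (Calibration function).** *Let $\psi(n,K,\varepsilon)$ be the infimum of $\Delta_{\rm ch}(r;r)$ over all geometries on $n$ outcomes and all $p,r$ with $p\le2r$ and $\Delta_{\rm pred}(r)\ge\varepsilon$.*

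Some coverage condition such as $p\le 2r$ is necessary. Without it, a model concentrated near one outcome makes the infimum zero for every $K$.

Anonymous (2027) also conditions on the bank having two distinct candidates. That normalization can only increase the risk, and in our hard instance it does so by at most a factor $1/\varepsilon$. Theorem 4.1 therefore holds under either convention.

**The exponent.** Throughout, $0<\varepsilon\le1/16$. Put $L=\log(n/\varepsilon)$ and $\ell=\log\frac{n}{\varepsilon K}$, and define

$$\Lambda:=\tfrac12(\ell^+)^2-\tfrac12\big((\ell-\log n)^+\big)^2,\qquad \Gamma:=L^{3/2}+\frac{L^2}{\log(2+K/L)}. \tag{1}$$

The main term $\Lambda$ has two integral forms,

$$\Lambda=\int_0^{\log n}(\ell-x)^+\,dx=\int_0^{\ell^+}\min(x,\log n)\,dx. \tag{2}$$

The first will arise from the hard instance and the second from the general bound.

## 4 Three Costs of Sampling the Candidates

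> **Key Findings**
>
> - **How much error can the loss hide?** An error $\varepsilon$ can leave an excess channel risk of about $2^{-\Lambda}$, and no less (Section 4.1).
> - **How badly can the loss mis-rank?** It can prefer a model with error $\varepsilon$ to one with error about $2^{-\Lambda}$, and this is the extreme case (Section 4.2).
> - **Can another loss do better?** No. Choosing between two checkpoints can take about $2^{\Lambda}$ answers under any rule, and the channel likelihood attains this exponent (Section 4.3).

### 4.1 Fitting Cost: A Nearly Optimal Loss Can Hide a Large Error

**Theorem 4.1 (Calibration law).** *If $K\le\log n$, then $\psi(n,K,\varepsilon)=0$. If $K>\log n$, then*

$$\Lambda-cL\ \le\ \log\frac1{\psi(n,K,\varepsilon)}\ \le\ \Lambda+c\,\Gamma. \tag{3}$$

*The left inequality is witnessed by squared Euclidean distance in dimension $\lceil\log n\rceil$. (Proof in Section C.1.)*

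Suppose that $\varepsilon\ge n^{-O(1)}$, $K/\log n\to\infty$ and $K\le n^{1-\Omega(1)}$. Then $\Lambda=\Theta(\log^2n)$ and $\Gamma=o(\log^2n)$, so the two sides of (3) agree to leading order. For constant $\varepsilon$,

$$\psi=(K/n)^{(\frac12+o(1))\log(n/K)} .$$

The hard instance is a box with $\log n+O(1)$ sides of geometrically increasing lengths, on which the model errs by a multiple of parity. Seen from a corner, the other corners fall into shells of sizes $1,2,4,\dots$. The error cancels in the corner's cell unless the bank meets every shell. Multiplying the probabilities of meeting them gives the first integral in (2).

The next theorem says that no geometry is substantially worse.

**Theorem 4.2 (Reverse data processing).** *Let $K>\log n$. For every geometry, every proposal $q$ and every signed measure $\mu$ with $|\mu|\le q$ pointwise and $\|\mu\|_1\ge\varepsilon$,*

$$\mathbb E_{C\sim q^K}\|\mu\|_C^2\ \ge\ 2^{-\Lambda-c\Gamma}. \tag{4}$$

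*(Proof in Sections B.1 to B.5.)*

The proof starts with a bank so large that it contains most of the relevant outcomes, and then shrinks the bank. If only $s$ outcomes can plausibly lie in a given candidate's cell, shrinking by a large factor $R$ loses about $s^{\log R}$ in squared signal. For a suitably chosen candidate in a bank of size $m$, the number $s$ is at most about $\min(n,n/(\varepsilon m))$. Accumulating these losses gives the second integral in (2).

When $\varepsilon K<1$, the exponent $\Lambda$ is linear in $\log(1/\varepsilon)$ with slope $\log n$. This behavior persists for arbitrarily small errors.

**Theorem 4.3 (Small errors).** *If $K>\log n$ and $\varepsilon\le1/(16K)$, then*

$$n^{-c\log n}\,\varepsilon^{\lfloor\log n\rfloor+3}\ \le\ \psi(n,K,\varepsilon)\ \le\ 2\varepsilon\,(8\varepsilon K)^{\lceil\log n\rceil}. \tag{5}$$

*(Proof in Section C.1.)*

For fixed $n$ and $K$, an excess channel risk $\delta$ thus certifies a prediction error of order $\delta^{1/(\log n+O(1))}$ and nothing better. No fixed number of candidates gives a linear guarantee.

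### 4.2 Selection Cost: A Much Better Predictor Can Lose

Suppose that a model $r$ supplies the banks and is compared with a challenger $r'$.

**Proposition 4.4 (Size of a reversal).** *Let $K>\log n$, $p\le2r$ and $\Delta_{\rm pred}(r)\ge\varepsilon$. If $\Delta_{\rm ch}(r;r)\le\Delta_{\rm ch}(r';r)$, then $\Delta_{\rm pred}(r')\ge2^{-\Lambda-c\Gamma}$. Conversely, some Euclidean instance satisfying these assumptions has*

$$\Delta_{\rm ch}(r;r)<\Delta_{\rm ch}(r';r)\qquad\text{and}\qquad\Delta_{\rm pred}(r')\le2^{-\Lambda+cL}.$$

*(Proof in Section C.2.)*

The proposition concerns population risks, so additional validation answers do not repair the ranking.

### 4.3 Sample Cost: No Learning Rule Avoids the Exponent

A *selection problem* consists of a known geometry, a base model $r_0$ and a finite set $\mathcal R$ of checkpoints. Each checkpoint lies between $r_0/2$ and $3r_0/2$, and one of them is the true law.

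In round $i$, the learner chooses a proposal $q_i$ between $r_0/2$ and $2r_0$, possibly using all earlier data. Every mixture of checkpoints is such a proposal. The learner then sees a bank from $q_i^K$ and its winner. After $N$ rounds, it must return a checkpoint with $\Delta_{\rm pred}<\varepsilon$ with probability at least $2/3$, whichever checkpoint is true.

**Theorem 4.5 (Number of answers).** *Let $K>\log n$.*

1. *In every selection problem and for every choice of proposals, maximizing the empirical channel likelihood succeeds once $N\ge2^{\Lambda+c\Gamma}\ln(3|\mathcal R|)$.*
2. *There is a Euclidean problem with two checkpoints on which every learner needs $N\ge2^{\Lambda-cL}$. On the same problem, $O(1/\varepsilon)$ observed outcomes suffice, as do $O(n/\varepsilon)$ answers to one fixed bank of $\lceil\log n\rceil$ candidates.*

*(Proof in Section C.3.)*

On this instance, the superpolynomial cost comes from sampling the candidates. A small, deliberately chosen bank exposes the error, but a model close to the truth almost never proposes such a bank.

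## 5 A Worked Example

Take the box of Section A.1 with ten sides and no other outcomes, so $n=1024$. This is the size of the Delta-IRIS codebook used by Anonymous (2027). Let the model be uniform and let the truth be $p_+$ from Section A.2. The prediction error is $0.13$ nats.

Table 1 evaluates the bounds (7) and (16) with uniform proposals. These are proved bounds for this geometry, and we make no claim that a trained codebook resembles it.

**Table 1: A prediction error of 0.13 nats leaves almost no trace in the answers.**

| Candidates $K$ | Excess channel risk | Answers needed to tell $p_+$ from $p_-$ |
|---|---|---|
| 8 | $0$ | no number suffices |
| 16 | $\le2^{-29}$ | $\ge1.4\times10^7$ |
| 32 | $\le2^{-22}$ | $\ge1.1\times10^5$ |
| 64 | $\le2^{-16}$ | $\ge1.8\times10^3$ |

> **Takeaway.** Enough candidates to identify the law can still be far too few to make a small feedback loss meaningful.

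## 6 Conclusion

With model-sampled candidates, one exponent describes the worst case for fitting, ranking and testing by nearest-candidate feedback. It comes from the need to place candidates at many scales at once.

Three questions remain open. For $\log n<K=O(\log n)$ and constant $\varepsilon$, we obtain $\log(1/\psi)=\Theta(\log^2n)$ without its leading constant. The power of $\varepsilon$ in (5) is determined only within an additive two. Our positive results also do not cover an oracle that discards tied queries.

## A Proofs for the Hard Geometry

### A.1 The Box and Its Cells

Let $D\ge1$ and $2^D\le n$. Embed $\mathcal X=\{0,1\}^D$ in $\mathbb R^{D+1}$ by

$$y\mapsto(y_0,\ 2^{1/2}y_1,\ \dots,\ 2^{(D-1)/2}y_{D-1},\ 0).$$

Place the other $n-2^D$ outcomes on the last axis at heights $2^{n+1}+2^i$, for $1\le i\le n-2^D$, and call them *far*. Let $d$ be squared Euclidean distance. On $\mathcal X$ it equals $\sum_j2^j\mathbf 1\{b_j\ne y_j\}$.

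Uniqueness of binary expansions shows that there are no ties. Every corner prefers all corners to all far points, and all corners rank the far points identically. Every far point prefers all far points to all corners.

Let $\chi(y)=(-1)^{\sum_jy_j}$ on $\mathcal X$ and $\chi=0$ elsewhere. For $a\in\mathcal X$, the *shell* $B_j(a)$ consists of the $2^j$ corners whose highest coordinate of disagreement with $a$ is $j$. A bank *isolates* $a$ if it contains $a$ and meets all $D$ shells of $a$.

**Lemma A.1.** *The sum of $\chi$ over $S_a(C)$ is $\chi(a)$ if $C$ isolates $a$, and is zero otherwise. If $Kq(y)\le\theta$ for all $y\in\mathcal X$, then a given corner is isolated with probability at most*

$$\pi(\theta):=\min(1,\theta)\prod_{j=0}^{D-1}\min(1,2^j\theta). \tag{6}$$

*No corner is isolated when $K\le D$.*

*Proof.* If the bank contains no corner, then $\mathcal X$ lies in one cell and all sums vanish. Otherwise, the cells of far candidates miss $\mathcal X$.

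Let $a$ be a corner in the bank and let $b\in B_j(a)$. Since $2^j>\sum_{i<j}2^i$, a corner $y$ prefers $a$ to $b$ exactly when $y_j=a_j$. Hence $S_a(C)\cap\mathcal X$ is the subcube that fixes $y_j=a_j$ for each shell met by $C$. Parity sums to zero on this subcube unless every coordinate is fixed.

The set $\{a\}$ and the $D$ shells are disjoint, so they must be hit by different draws. This proves the last claim. For (6), keep only those sets whose factor is below one, and take a union bound over the draws that hit them. □

### A.2 The Laws and Their Risks

Let $r_0$ spread mass $w$ uniformly on $\mathcal X$ and mass $1-w$ uniformly on the far points. Take $w=1$ if there are no far points. Put $p_\pm=r_0(1\pm\chi/2)$. Then

$$D_{\rm KL}(p_+\|r_0)=w\big(\tfrac34\ln\tfrac32+\tfrac14\ln\tfrac12\big)\ge\frac w8,\qquad D_{\rm KL}(p_\pm\|p_\mp)=\frac w2\ln3 .$$

Take $p=p_+$ and bound the divergence between the answer laws by their $\chi^2$ divergence. By Lemma A.1, only an isolated corner $a$ contributes, and it contributes at most $(r_0(a)/2)^2/r_0(a)$. Therefore

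$$\Delta_{\rm ch}(r_0;r_0)\le\frac w4\,\pi(\theta_0),\qquad\theta_0:=Kw\,2^{-D}. \tag{7}$$

The *standard instance* has $D=\lceil\log n\rceil-1$ and $w=8\varepsilon\le\frac12$. Here $n/2\le2^D<n$, so $2\theta_0\le2^{5-\ell}$. Using (2) and $\log n-1\le D\le L$, we obtain

$$\log\frac1{\pi(\theta_0)}\ge\log\frac1{\pi(2\theta_0)}\ge\sum_{j<D}(\ell-5-j)^+\ge\int_0^D(\ell-5-x)^+dx\ge\Lambda-6L. \tag{8}$$

## B Proofs for Arbitrary Geometries

Fix a geometry, $q$ and $\mu$ as in Theorem 4.2. Note that $\|\mu\|_1\le1$.

### B.1 Coverage and Cell Polynomials

Each candidate lies in its own cell, and all other members of that cell lie outside the bank. Since the cells are disjoint, every $G\subseteq\mathcal Y$ satisfies

$$\sum_{a\in G\cap C}|\mu(S_a(C))|\ \ge\ |\mu|(G\cap C)-|\mu|(\mathcal Y\setminus C)\ \ge\ |\mu|(G)-2|\mu|(\mathcal Y\setminus C). \tag{9}$$

For a fixed candidate $a$, put $x_b(y)=\mathbf 1\{d(b,y)<d(a,y)\}$. Then $x_a\equiv0$, and the cell of $a$ in the bank $(a,b_1,\dots,b_k)$ has indicator $\prod_i(1-x_{b_i})$. For a signed measure $\nu$, define

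$$P_k(\nu):=\mathbb E_{b_1,\dots,b_k\sim q}\Big(\sum_y\nu(y)\prod_{i=1}^k(1-x_{b_i}(y))\Big)^2 .$$

This is a positive semidefinite quadratic form in $\nu$. It satisfies

$$P_k(\nu)\le\|\nu\|_1^2,\qquad P_k(\nu)=\mathbb E_{b\sim q}\,P_{k-1}\big(\nu(1-x_b)\big)\quad(k\ge1). \tag{10}$$

### B.2 A Bound for Small Banks

The first lemma is a version of the halving argument credited in Section 2.

**Lemma B.1.** *Let $V,H\subseteq\mathcal Y$ with $|V|<2^{D+1}$. On $V$, one can write*

$$\prod_{b\in H}(1-x_b)=\sum_{T\subseteq H,\ |T|\le D}c_T\prod_{b\in T}(1-x_b),\qquad\sum_T|c_T|\le(2n+1)^D .$$

*Proof.* We use induction on $D$. For $D=0$, the left side is the constant $0$ or $1$ on $V$.

Let $D\ge1$. If some $b\in H$ has $x_b=1$ on at least half of $V$, apply the induction hypothesis on $V\cap\{x_b=0\}$ and multiply the result by $1-x_b$.

Otherwise, enumerate $H$ and write

$$\prod_j(1-x_{b_j})=1-\sum_jx_{b_j}\prod_{i<j}(1-x_{b_i}).$$

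The $j$th inner product matters only on $V\cap\{x_{b_j}=1\}$, which has fewer than $2^D$ points. Expand it there by induction and substitute $x_{b_j}=1-(1-x_{b_j})$. The absolute coefficients sum to at most $1+2n(2n+1)^{D-1}\le(2n+1)^D$. □

**Lemma B.2.** *If $D=\lfloor\log n\rfloor$ and $K\ge D+1$, then*

$$\mathbb E\|\mu\|_C^2\ \ge\ \Big(1-\frac\varepsilon4\Big)^K\Big(\frac\varepsilon{4n}\Big)^{D+1}\Big(\frac{\varepsilon}{2n(2n+1)^D}\Big)^2 .$$

*Proof.* Let $H=\{b:q(b)\ge\varepsilon/(4n)\}$. Its complement has $q$-mass, and hence $|\mu|$-mass, at most $\varepsilon/4$. Applying (9) to the bank $H$ gives some $a\in H$ with $|\mu(S_a(H))|\ge\varepsilon/(2n)$.

With probability at least $(1-\varepsilon/4)^K$, the last $K-D-1$ draws all lie in $H$. Fix such draws and call their set $U$. Multiply the identity of Lemma B.1, with $V=\mathcal Y$, by $\prod_{b\in U}(1-x_b)$. The left side is unchanged. Integrating against $\mu$ gives some $T\subseteq H$ with $|T|\le D$ and

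$$|\mu(S_a(\{a\}\cup T\cup U))|\ge\frac{\varepsilon}{2n(2n+1)^D}.$$

The first $D+1$ draws list $T$ followed by copies of $a$ with probability at least $(\varepsilon/4n)^{D+1}$. □

### B.3 Shrinking the Bank

The next lemma is the main tool. A random candidate either removes a substantial part of the support or changes the measure on a small part of it. In both cases, induction gains from a smaller support.

**Lemma B.3.** *Fix $a$ with $q(a)>0$. Let $0<\eta\le\frac14$, $\lambda\ge1$, $0<\tau\le1$ and $\beta=\eta^{-1}\ln(2\lambda)$. Suppose that $\alpha$ satisfies*

$$\gamma:=\Big(\frac{1+\eta}2\Big)^{\alpha-1}\le\frac{\tau}{8\sqrt\lambda},\qquad\eta^{\alpha-1}\le\frac{q(a)\,\tau^2}{40\lambda}. \tag{11}$$

*Then, for all integers $0\le k\le M$ and every $\nu$ whose support has size $s\ge1$,*

$$P_k(\nu)\ \ge\ s^{-\alpha}P_M(\nu)-\lambda^{-k}(1+2\lambda\tau)^M s^\beta\|\nu\|_1^2. \tag{12}$$

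*Proof.* The first condition in (11) implies $\alpha\ge4$ and $2^\alpha-1\ge2/\tau$.

We use induction on $M$. The case $k=M$ is immediate, and the case $k=0$ follows from $P_M(\nu)\le\|\nu\|_1^2$. Let $0<k<M$, and define

$$\|\cdot\|^2=P_{M-1}(\cdot),\qquad u_b=\nu x_b,\qquad v_b=\nu-u_b,\qquad\sigma_b=\frac{|\operatorname{supp}u_b|}{s},$$

$$\delta=\lambda^{-k}(1+2\lambda\tau)^{M-1}s^\beta\|\nu\|_1^2,\qquad Z=\{b:\sigma_b\le\eta\}.$$

Expectations below are over independent $b,b'\sim q$. A term whose vector is zero is read as zero, whatever its coefficient. By (10), $P_k(\nu)=\mathbb EP_{k-1}(v_b)$ and $P_M(\nu)=\mathbb E\|v_b\|^2$. We must prove

$$P_k(\nu)\ge s^{-\alpha}P_M(\nu)-(1+2\lambda\tau)\delta .$$

**Case 1: $q(Z)\le1/(2\lambda)$.** The support of $v_b$ has size $(1-\sigma_b)s$. The induction hypothesis for $(k-1,M-1)$ gives

$$P_k(\nu)\ge s^{-\alpha}P_M(\nu)-\lambda\delta\,\mathbb E(1-\sigma_b)^\beta .$$

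Since $\mathbb E(1-\sigma_b)^\beta\le q(Z)+e^{-\eta\beta}\le1/\lambda$, this suffices.

**Case 2: $q(Z)>1/(2\lambda)$.** Put

$$X_b=(1-\sigma_b)^{-\alpha}-1,\qquad\kappa_{bb'}=\min(1,\sigma_b+\sigma_{b'})^{-\alpha}-1,\qquad\mathcal E=\tfrac12\mathbb E\big[\kappa_{bb'}\|u_b-u_{b'}\|^2\big].$$

*Step 1: three uses of the induction hypothesis.* We have

$$\begin{aligned}
s^\alpha\big(P_k(\nu)+\delta\big)&\ge\|\nu\|^2,\\
s^\alpha\big(P_k(\nu)+\lambda\delta\big)&\ge P_M(\nu)+\mathbb E\big[X_b\|v_b\|^2\big],\\
s^\alpha\big(P_k(\nu)+\tfrac32\lambda\delta\big)&\ge P_M(\nu)+\mathcal E .
\end{aligned}$$

The first line is the hypothesis for $(k,M-1)$. The second is the hypothesis for $(k-1,M-1)$, applied to each $v_b$.

For the third, note that every quadratic form $P$ satisfies

$$\mathbb EP(v_b)=P(\mathbb Ev_b)+\tfrac12\mathbb EP(u_b-u_{b'}).$$

Use this identity for $P_{k-1}$, apply the hypothesis to each term on the right, and recombine with the same identity for $P_{M-1}$. All vectors involved have $\ell_1$ norm at most $\|\nu\|_1$ and support inside that of $\nu$. The support of $u_b-u_{b'}$ has size at most $s\min(1,\sigma_b+\sigma_{b'})$.

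Average the three lines with weights $1-\tau$, $\tau/2$ and $\tau/2$. The averaged error term is at most $(1+2\lambda\tau)\delta$. It therefore suffices to show

$$P_M(\nu)-\|\nu\|^2\le\frac\tau2\Big(\mathbb E\big[X_b\|v_b\|^2\big]+\mathcal E\Big). \tag{13}$$

*Step 2: reduction to the removed parts.* The left side of (13) is the expectation of $\|v_b\|^2-\|v_b+u_b\|^2$. This difference vanishes when $\sigma_b=0$. When $\sigma_b\ge\frac12$, it is at most $\|v_b\|^2\le\frac\tau2X_b\|v_b\|^2$. In the remaining range it is at most

$$2\|u_b\|\|v_b\|\le\frac\tau2X_b\|v_b\|^2+\frac2{\tau X_b}\|u_b\|^2 .$$

So (13) follows from

$$\sum_{b:\ 0<\sigma_b<1/2}q(b)\frac{\|u_b\|^2}{X_b}\le\frac{\tau^2}4\,\mathcal E. \tag{14}$$

*Step 3: proof of (14).* Let $Z'=\{b:\eta<\sigma_b<\frac12\}$. Since $u_a=0$ and $a\in Z$, keeping two disjoint families of unordered pairs gives $\mathcal E\ge\mathcal E_1+\mathcal E_2$, where

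$$\mathcal E_1=\sum_{b\in Z',\,b'\in Z}q(b)q(b')\kappa_{bb'}\|u_b-u_{b'}\|^2,\qquad\mathcal E_2=q(a)\sum_{b\in Z}q(b)(\sigma_b^{-\alpha}-1)\|u_b\|^2 .$$

Put $g=\sum_{b\in Z}q(b)\|u_b\|^2/\sigma_b$. For $0<\sigma_b\le\eta$ we have $\sigma_b^{-\alpha}-1\ge\eta^{1-\alpha}/(2\sigma_b)$, so

$$g\le\frac{2\eta^{\alpha-1}}{q(a)}\,\mathcal E_2 .$$

The inequality $1-(1-\sigma)^\alpha\ge\sigma$ gives $1/X_b\le(1-\sigma_b)^\alpha/\sigma_b$. In particular, the terms of (14) with $b\in Z$ sum to at most $g$.

Now let $b\in Z'$ and $b'\in Z$. Then $1/X_b\le1/\eta$. Also $\sigma_b+\eta\le\min(\frac34,2\sigma_b)$, so $\kappa_{bb'}\ge\frac12(\sigma_b+\eta)^{-\alpha}$. The arithmetic–geometric mean inequality then gives

$$\frac1{X_b}\le2\big[(1-\sigma_b)(\sigma_b+\eta)\big]^{\alpha-1}(\sigma_b+\eta)^{-\alpha}\le4\gamma^2\kappa_{bb'} .$$

Because $q(Z)>1/(2\lambda)$,

$$\|u_b\|^2\le4\lambda\sum_{b'\in Z}q(b')\big(\|u_b-u_{b'}\|^2+\|u_{b'}\|^2\big).$$

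Use $1/X_b\le4\gamma^2\kappa_{bb'}$ on the first summand and $1/X_b\le1/\eta\le1/\sigma_{b'}$ on the second. The terms of (14) with $b\in Z'$ then sum to at most $16\lambda\gamma^2\mathcal E_1+4\lambda g$.

Altogether, the left side of (14) is at most

$$16\lambda\gamma^2\mathcal E_1+5\lambda g\ \le\ 16\lambda\gamma^2\mathcal E_1+\frac{10\lambda\eta^{\alpha-1}}{q(a)}\mathcal E_2\ \le\ \frac{\tau^2}4(\mathcal E_1+\mathcal E_2),$$

where the last step is (11). □

### B.4 Choosing the Starting Size and the Candidate

We now begin the proof of Theorem 4.2. Put $\omega=K/L$, and let $\omega_0$ be a large absolute constant.

**Two easy cases.** If $\omega\le\omega_0$, Lemma B.2 gives the lower bound $2^{-O(L^2)}$. Here $L^2=O(\Gamma)$, so (4) holds. Assume from now on that $\omega>\omega_0$. The implied constants in the rest of Section B do not depend on $\omega_0$.

Let

$$W(m)=\sum_y|\mu(y)|(1-q(y))^m$$

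be the expected $|\mu|$-mass missed by $m$ draws. It is nonincreasing, and $|\mu|\le q$ gives $W(m)\le n/m$. If $W(K-1)\le\|\mu\|_1/8$, then (9) gives $\mathbb E\|\mu\|_C\ge3\varepsilon/4$, and (4) follows.

We may therefore assume $W(K-1)>\varepsilon/8$. This forces $\omega_0<K\le2^{L+4}$, so $L$ is large whenever $\omega_0$ is.

**The starting size.** Set

$$\rho=\Big\lceil\sqrt L+\frac{8L}{\log\omega}\Big\rceil,\qquad R=2^\rho,\qquad m_j=(K-1)R^j .$$

For large $\omega_0$, we have $6\le\rho\le L$ and $\rho L=O(\Gamma)$.

Let $J\ge1$ be the first index with $W(m_J)\le W(m_{J-1})/8$. Every earlier index $j$ satisfies $\varepsilon8^{-j-1}<W(m_j)\le nR^{-j}$, and hence $j(\rho-3)<L+3$. Thus $J$ exists and

$$J=O(L/\rho)=O(\sqrt L).$$

Write $W_*=W(m_{J-1})\ge\varepsilon8^{-J}$ and $t=W_*/(8n)$. Then $\log(1/t)\le L+3J+3\le2L$.

**A candidate with few close outcomes.** Put

$$A_y^a=\{b:d(b,y)<d(a,y)\},\qquad h(a)=\sum_y\frac1{q(A_y^a)+q(a)} .$$

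For fixed $y$, list the candidates by distance from $y$. The denominators above are then the cumulative $q$-masses along this list. Consider the sum of $q(a)/(q(A_y^a)+q(a))$ over candidates with $q(a)\ge t$. Its first term is at most $1$. Each later term is at most the integral of $dx/x$ over its own subinterval of $[t,1]$. Summing over $y$ gives

$$\sum_{a:\ q(a)\ge t}q(a)h(a)\le n\big(1+\ln(1/t)\big).$$

Let $G$ be the set of $a$ satisfying

$$q(a)\ge t,\qquad q(a)\,m_{J-1}\le\ln(8/W_*),\qquad h(a)\le\frac{1+\ln(1/t)}t. \tag{15}$$

Give $a$ the weight $|\mu(a)|(1-q(a))^{m_{J-1}}$, which is at most $q(a)$. The total weight is $W_*$.

- Failures of the first condition have weight at most $nt=W_*/8$.
- A failure of the second has $(1-q(a))^{m_{J-1}}\le W_*/8$, so these failures also have total weight at most $W_*/8$.
- By Markov's inequality, candidates that satisfy the first condition and fail the third have $q$-mass at most $nt=W_*/8$.

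Hence $|\mu|(G)\ge5W_*/8$.

Apply (9) to a bank of $m_J+1$ draws. The expectation of its right side is at least $5W_*/8-2W(m_J)\ge3W_*/8$. Bound its left side by a sum over the positions in the bank, and use symmetry and Cauchy–Schwarz. This gives

$$\frac{3W_*}8\le(m_J+1)\sum_{a\in G}q(a)\sqrt{P^{a}_{m_J}(\mu)},$$

where the superscript records the fixed candidate. Since $m_J=Rm_{J-1}\le Rn/W_*$, some $a\in G$ satisfies

$$\sqrt{P^a_{m_J}(\mu)}\ge\frac{W_*^2}{8Rn}\ge2^{-O(L)} .$$

Fix this $a$ and drop the superscript.

### B.5 Descent to $K$ Candidates

**Relevant outcomes.** For $0\le j<J$, let $\mu_j$ be the restriction of $\mu$ to

$$V_j=\{y:q(A^a_y)\le L^3/m_j\},\qquad s_j=|V_j|\ge1 .$$

An outcome $y$ stays in the cell of $a$ after $m$ draws with probability $(1-q(A_y^a))^m$. Minkowski's inequality therefore gives

$$\sqrt{P_m(\mu-\mu_j)}\le e^{-L^3/2}\qquad\text{for }m\ge m_j .$$

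By the definition of $h$ and by (15),

$$s_j\le\Big(\frac{L^3}{m_j}+q(a)\Big)h(a)\le\frac{\big(L^3+\ln(8/W_*)\big)\big(1+\ln(1/t)\big)}{t\,m_j}.$$

Since $J$ and $\log L$ are $O(\rho)$, this yields $\log s_j\le\ell-j\rho+O(\rho)$. We also have $0\le\log s_j\le\log n$. The function $x\mapsto\min(x^+,\log n)$ is nondecreasing, so comparison with (2) gives

$$\rho\sum_{j<J}\log s_j\le\int_{-\infty}^{\ell+O(\rho)}\min(x^+,\log n)\,dx\le\Lambda+O(\rho L).$$

**Parameters of Lemma B.3.** Take

$$\eta=\omega^{-1/2}\le\tfrac1{16},\qquad\log\lambda=10+\eta L,\qquad\tau=\frac1{\lambda R},$$

and choose $\alpha$ so that the first condition in (11) is an equality. Then

$$\alpha-1=\frac{\rho+3+\frac32\log\lambda}{1-\log(1+\eta)}\ge\rho,\qquad\alpha=\rho+O(1+\eta L).$$

The second condition in (11) also holds. Indeed, $\eta^{1/2}=\omega^{-1/4}\le\frac14$ and $q(a)\ge t\ge2^{-2L}$, so

$$\eta^{\alpha-1}\le4^{-(\alpha-1)}\,\omega^{-\rho/4}\le\frac{\tau^2}{64\lambda}\,2^{-2L}\le\frac{q(a)\tau^2}{40\lambda}.$$

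Since $\sum_j\log s_j\le JL=O(L^2/\rho)$, we have

$$(\alpha-\rho)\sum_{j<J}\log s_j=O\big(L^{3/2}+\eta L^2\log\omega\big)=O(\rho L).$$

Consequently $\alpha\sum_j\log s_j\le\Lambda+O(\rho L)$.

**The additive error.** Apply Lemma B.3 to $\mu_j$ with $k=m_j\ge K/2$ and $M=Rk=m_{j+1}$. If $\mu_j=0$, the inequality we need is trivial. We have $(1+2\lambda\tau)^M\le e^{2k}$ and $e^2/\lambda\le\lambda^{-1/2}$. Also

$$n^\beta=(2\lambda)^{(\ln n)/\eta}\le\lambda^{2L/\eta}=\lambda^{2\eta K}\le\lambda^{K/8}.$$

The subtracted term in (12) is therefore at most

$$\lambda^{-K/4}\lambda^{K/8}\le2^{-\eta LK/8}=2^{-\sqrt\omega L^2/8}.$$

**Iteration.** Take square roots and use the triangle inequality to pass between $\mu_j$ and $\mu$. This gives

$$\sqrt{P_{m_j}(\mu)}\ge s_j^{-\alpha/2}\sqrt{P_{m_{j+1}}(\mu)}-\zeta,\qquad\zeta=2^{-\sqrt\omega L^2/16}+2e^{-L^3/2}.$$

Iterating from $j=J-1$ down to $0$, we obtain

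$$\sqrt{P_{K-1}(\mu)}\ge2^{-\Lambda/2-O(\rho L)}-J\zeta .$$

Since $\Lambda\le L^2/2$ and $\rho\le L$, the first term is at least $2^{-O(L^2)}$, with a constant independent of $\omega_0$. For large $\omega_0$, the term $J\zeta$ is thus at most half of the first.

Finally, the first candidate equals $a$ with probability $q(a)\ge2^{-2L}$. Hence

$$\mathbb E\|\mu\|_C^2\ge q(a)P_{K-1}(\mu)\ge2^{-\Lambda-O(\rho L)}\ge2^{-\Lambda-O(\Gamma)} .$$

This proves Theorem 4.2. □

## C Proofs of the Three Costs

### C.1 Theorems 4.1 and 4.3

Suppose that $K\le\log n$. Use the box with $D=\lfloor\log n\rfloor$, taking $w=1$ if $n=2^D$ and $w=\frac12$ otherwise. With $p=p_+$ and $r=r_0$, the prediction error is at least $1/16$. By Lemma A.1, $Q_p=Q_r$ for every bank, so $\psi=0$.

Suppose that $K>\log n$. The standard instance is admissible in Definition 3.1, so (7) gives $\psi\le2\varepsilon\,\pi(\theta_0)$. Together with (8), this proves the left side of (3). Each of the $D+1$ factors of $\pi(\theta_0)$ is at most $8\varepsilon K$, which proves the right side of (5).

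For the other two bounds, take any admissible $p,r$ and put $\mu=p-r$. Then $|\mu|\le r$ and

$$\varepsilon\le D_{\rm KL}(p\|r)\le\sum_y\frac{\mu(y)^2}{r(y)}\le\|\mu\|_1 .$$

Pinsker's inequality gives $\Delta_{\rm ch}(r;r)\ge\frac12\mathbb E\|\mu\|_C^2$. Theorem 4.2 now proves the right side of (3). Lemma B.2 proves the left side of (5), because $(1-\varepsilon/4)^K\ge\frac12$ in that range. □

### C.2 Proposition 4.4

The first claim follows from Theorem 4.1 and

$$\Delta_{\rm pred}(r')\ge\Delta_{\rm ch}(r';r)\ge\Delta_{\rm ch}(r;r)\ge\psi .$$

For the converse, use the standard instance with $p=p_+$ and $r=r_0$. Obtain $r'$ from $p$ by rescaling the corners to total mass $w'\in(0,w)$ and the far points to total mass $1-w'$. Then $\Delta_{\rm pred}(r')$ is the Bernoulli divergence $\mathrm{kl}(w\|w')$. By continuity, we may choose $w'$ so that it equals $\pi(\theta_0)$, which is at most $2^{-\Lambda+6L}$ by (8).

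With probability $2w(1-w)\ge w$, the first two draws consist of a corner and a far point. The winner then reveals whether $Y\in\mathcal X$. Using data processing and (7),

$$\Delta_{\rm ch}(r';r)\ge w\,\pi(\theta_0)>\Delta_{\rm ch}(r;r).\qquad\square$$

### C.3 Theorem 4.5

**Upper bound.** Fix $r\in\mathcal R$ with $\Delta_{\rm pred}(r)\ge\varepsilon$, and put $\mu=(p-r)/2$. Since $|p-r|\le r_0\le2r$, we have $|\mu|\le q_i$ and

$$\varepsilon\le\sum_y\frac{(p(y)-r(y))^2}{r(y)}\le4\|\mu\|_1 .$$

Apply Theorem 4.2 with $\varepsilon/4$. This changes $\Lambda$ by at most $2\log n$ and $\Gamma$ by a constant factor. Conditionally on the past, every round therefore has $\mathbb E\|\mu\|_C^2\ge\xi$, where $\xi=2^{-\Lambda-O(\Gamma)}$.

The total variation distance between $Q_p$ and $Q_r$ is $\|\mu\|_C$, so

$$\sum_a\sqrt{Q_p(a)Q_r(a)}\le1-\tfrac12\|\mu\|_C^2 .$$

By successive conditioning, the square root of the likelihood ratio of $r$ to $p$ has expectation at most $e^{-N\xi/2}$. Markov's inequality and a union bound show that some such $r$ scores at least as well as $p$ with probability at most $|\mathcal R|e^{-N\xi/2}$. This is at most $1/3$ once $N\ge2\xi^{-1}\ln(3|\mathcal R|)$.

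**Lower bound.** Use the standard instance with $\mathcal R=\{p_+,p_-\}$. Each checkpoint has error $\frac w2\ln3>\varepsilon$ when the other is true, so the learner must identify the truth.

Suppose that $Kq_i\le\theta$ on $\mathcal X$ in every round. By Lemma A.1, only an isolated corner $a$ contributes to the $\chi^2$ divergence between $Q_{p_+}$ and $Q_{p_-}$. Its contribution is at most $r_0(a)^2/p_-(a)\le2r_0(a)$. The chain rule then bounds the divergence between the two transcript laws by $2Nw\,\pi(\theta)$.

Success under both laws requires total variation at least $1/3$, and hence divergence at least $2/9$. Therefore

$$N\ge\frac1{9w\,\pi(\theta)}. \tag{16}$$

Since $q_i\le2r_0$, we may take $\theta=2\theta_0$. Equation (8) gives $N\ge2^{\Lambda-cL}$.

**The two faster methods.** An observed outcome is a corner with probability $8\varepsilon$. Given this, its parity is even with probability $3/4$ under $p_+$ and $1/4$ under $p_-$. Thus $O(1/\varepsilon)$ outcomes suffice.

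For the fixed bank, take the all-ones corner $a$ and one point from each of its shells. This bank has $\lceil\log n\rceil$ candidates. Far outcomes prefer every other corner to $a$, so the cell of $a$ is $\{a\}$. Its winning probability is $\Theta(\varepsilon/n)$ under both laws and differs between them by a factor of three. Thus $O(n/\varepsilon)$ answers suffice. □
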